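# The Minimax Cost of Learning a Shared Representation in Finite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ bandit tasks, played concurrently for $T$ rounds on the same $K$ arms, whose mean rewards factor through an unknown $k$-dimensional representation. We assume nothing about arm features, task diversity, incoherence or conditioning. We give an algorithm with regret $\widetilde O(k\sqrt{KMT}+kM\sqrt T)$, and we prove a lower bound of $\widetilde\Omega(k\sqrt{KMT})$ for all sufficiently large problems. For $K\ge M$, this determines the minimax regret up to logarithmic factors, including its dependence on $k$. The rate exceeds the prediction of parameter counting by a factor $\sqrt k$. The upper bound also answers an open question on contextual low-rank bandits. It rests on a new estimator driven by complex Gaussian noise, and the lower bound uses Ruzsa–Szemerédi graphs. The algorithm is not computationally efficient.

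## 1 Introduction

This paper studies the minimax regret of multi-task bandits with a shared representation on an arbitrary finite action set. A recommender system is the standard example. Every user is a task, every item is an arm, and a few latent factors explain all preferences. Sharing data across users should spare each user from trying every item.

Sharp rates are known when the actions have a favorable geometry. With finitely many actions whose $d$-dimensional features are freshly drawn Gaussians, Yang et al. (2021) obtained $\widetilde\Theta(\sqrt{dkMT}+M\sqrt{kT})$. On the unit ball with diverse tasks, Yang et al. (2022) obtained $\widetilde O(d\sqrt{kMT}+kM\sqrt T)$. In both bounds the first term pays for the representation, and it grows as $\sqrt k$.

For a fixed set of $K$ arms with arbitrary features, all that remains of the model is an $M\times K$ reward matrix of rank $k$. Counting its parameters suggests regret $\sqrt{k(M+K)MT}$. The obstacle is that a low-regret learner must soon confine each task to its own near-optimal arms. It then has to find rare good entries inside an irregular pattern that depends on the unknown matrix. Lee et al. (2023) and Jedra et al. (2024) asked whether the suggested rate is attainable even with $k$ replaced by an arbitrary polynomial in $k$. We consider the sharper question:

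> **How much regret does it cost to learn a shared representation when nothing else is assumed?**

We show that the right polynomial is $k^2$.

### 1.1 Main Contributions

- **Upper bound.** For every bounded rank-$k$ reward matrix, our algorithm has regret $\widetilde O(k\sqrt{(M+K)MT})$ (Theorem 4.1). If tasks instead arrive i.i.d. from an unknown distribution for $N$ rounds, the regret is $\widetilde O(k\sqrt{(M+K)N})$ (Corollary 4.2).

- **Lower bound.** Every algorithm has regret $\widetilde\Omega(k\sqrt{KMT})$ once $\min\{M,K\}\ge k^{C\log\log(k+2)}$ and $T\ge (k^2(1+K/M))^3$ (Theorem 5.1). Under these conditions, the minimax regret for $K\ge M$ is
$$\widetilde\Theta\big(k\sqrt{KMT}\big).$$

- **The number of tasks needed.** For all $K\ge M\ge k$ and the same horizons, the minimax regret is $\min\{k,\sqrt M\}\sqrt{KMT}$, up to logarithmic factors and $k^{o(1)}$. Solving the tasks separately costs $\sqrt M\sqrt{KMT}$. In the worst case, sharing therefore begins to help at about $k^2$ tasks, although the rank constraint is already nontrivial at $k+1$ tasks.

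### 1.2 Organization

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound. Section 6 lists what remains open. The appendix contains auxiliary lemmas and two routine reductions.

## 2 Related Work

**Representation learning.** Du et al. (2021) and Tripuraneni et al. (2021) analyzed shared linear representations in supervised learning. For bandits, Cella et al. (2023) removed task diversity under distributional assumptions on the arms. Duong et al. (2024, 2026) studied sequential tasks without diversity. The first of their papers also observed that the analysis of Yang et al. (2022) uses diversity. Hu et al. (2021) allowed arbitrary action sets and proved $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$. For linearly independent arms, this does not improve on solving the tasks separately.

**Bandits.** Jain and Pal (2023) studied our protocol under the name online low-rank matrix completion. For incoherent, well-conditioned matrices, they obtained $T^{2/3}$ regret in general and $\sqrt T$ regret at rank one. Further results assume clustered users (Pal et al., 2023; Lu and Zhang, 2026) or special extremal items (Baby and Pal, 2024).

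**Most related works.** For $N$ i.i.d. arrivals and $k$ clusters of identical tasks, Lee et al. (2023) proved $\widetilde O(k^{3/2}\sqrt{(M+K)N})$, against a lower bound of order $\sqrt{k(M+K)N}$. For general rank $k$, their bound grows as $N^{(3k+1)/(3k+2)}$. Jedra et al. (2024) gave an efficient algorithm with regret $\widetilde O(k^{5/4}(M+K)^{3/4}\sqrt N)$ for incoherent, well-conditioned, roughly square matrices. These are the closest published results that we know of.

**Borrowed ideas.** Observing a few columns in full comes from adaptive matrix completion (Krishnamurthy and Singh, 2013). Abstaining on some entries comes from partial matrix completion (Hazan et al., 2023). Confining exceptional entries to a set with a short description follows the container method (Kleitman and Winston, 1982). We pass to a Bayesian problem by duality, as Bubeck et al. (2015) do. Our potential resembles both the elliptical potential and correlation rounding (Raghavendra and Tan, 2012). Complex Gaussian noise has been used to remove bias in measurement-error models (Stefanski, 1989). The graphs in Section 5 are due to Ruzsa and Szemerédi (1978) and, in essence, Fischer et al. (2002). Goel et al. (2012) used such graphs to hide matchings from streaming algorithms.

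## 3 Preliminaries

### 3.1 Notations

We write $[j]=\{1,\dots,j\}$, $|\cdot|$ for the Euclidean norm, $\top$ for the transpose and $*$ for the conjugate transpose. A standard complex Gaussian vector is $(g_1+\mathrm i g_2)/\sqrt2$, where $g_1,g_2$ are independent standard real Gaussian vectors. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides a fixed power of the logarithm of the problem size.

### 3.2 Settings

There are $M$ tasks and $K\ge2$ arms. Arm $a$ has a feature vector $\phi_a\in\mathbb R^d$, and task $x$ has coefficient vector $Bw_x$ for an unknown $B\in\mathbb R^{d\times k}$. The mean reward is $Z_{xa}=\langle\phi_a,Bw_x\rangle$. We use only
$$Z\in[-1,1]^{M\times K},\qquad \operatorname{rank}Z\le k\le\min\{M,K\}.$$
Every such matrix can occur when the features are linearly independent. The learner knows $M,K,k,T$.

**Multi-task bandits.** In each round $t\in[T]$, the learner chooses an arm $a_{t,x}$ for every task $x$. It then observes each $Z_{x,a_{t,x}}$ plus independent, mean-zero, 1-sub-Gaussian noise. The regret is
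$$\mathbb E\sum_{t=1}^T\sum_{x=1}^M\Big(\max_a Z_{xa}-Z_{x,a_{t,x}}\Big).$$

**Other arrival orders.** In the *lifelong* setting, the tasks are played one after another, for $T$ rounds each. In the *contextual* setting, one task arrives in each of $N$ rounds, drawn i.i.d. from an unknown distribution.

For the upper bound we discretize once. Let $\mathcal Z$ be the set of matrices $UV^\top\in[-\frac12,\frac12]^{M\times K}$ such that $U\in[-1,1]^{M\times k}$ and $V\in[-1,1]^{K\times k}$ have entries in $2^{-p}\mathbb Z$, where $p=\lceil\log_2(8kM^2T^2)\rceil$. Fix one such factorization of each member.

**Lemma 3.1.** *Suppose an algorithm has regret at most $R$ whenever $Z\in\mathcal Z$ and rewards take values $\pm1$. Then some algorithm has regret $O\big((R+1)\sqrt{\log(2MT)}\big)$ in general.*

The proof is in the appendix.

## 4 Main Results for Multi-Task Bandits: The Upper Bound

We work in the model of Lemma 3.1. Put
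$$n=M+K,\qquad \Lambda=\lceil C_0\log(nT)\rceil,\qquad S=k^2n\Lambda^{14},$$
$$r=2k,\qquad \beta=\Lambda^{-4},\qquad \theta=\frac1{r\Lambda^8}.$$
The constant $C_0$ is large enough that $\log|\mathcal Z|\le kn\Lambda$ and that $\Lambda$ dominates the other absolute constants below. We refer to tasks as rows and to arms as columns.

**Algorithm 1.** Initialize $\mathcal A_x=[K]$ for every $x$. For $\Delta=\frac12,\frac14,\dots$, while $\Delta\ge\sqrt{S/(MT)}$, run the following phase.

1. Set $L=\Delta\sqrt{ST/M}$. Mark all entries $(x,a)$ with $a\in\mathcal A_x$ as unresolved.
2. For $D=2^{\lceil\log_2K\rceil},\dots,4,2,1$:
   - Repeat the following $\Lambda$ times. Consider the rows with more than $D/2$ unresolved entries, and let $G$ be the set of their unresolved entries. If there are at least $S/L$ such rows, run a *pass* on $G$. It returns a matrix $\widehat Z$ and a set $G'\subseteq G$. Resolve the entries of $G\setminus G'$ with the estimates $\widehat Z$.
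   - *Abandon* every row that still has more than $D/2$ unresolved entries, by resolving those entries with the estimate $0$.
3. Delete from $\mathcal A_x$ each arm whose estimate is more than $6\Delta$ below the largest estimate in $\mathcal A_x$.

Whenever no pull is requested from task $x$, including after the last phase, it plays any arm of $\mathcal A_x$.

We now describe a pass. Let $m$ be the number of rows of $G$. Each row has between $D/2$ and $D$ entries, and $mL\ge S$. Put $h=\lceil|G|/K\rceil\le m$, and cut each column of $G$ into as few *pieces* of at most $h$ entries as possible. Then
$$h\cdot\#\{\text{pieces}\}\le3|G|.\tag{1}$$
Indeed, the left side equals $|G|$ if $h=1$, and otherwise it is at most $|G|+Kh\le 3|G|$. We write $N(y)$ for the rows of piece $y$, and $(x,y)$ for its entry in row $x$. The set $G'$ starts empty.

**Stage 1: Fit.** Pull $m\lceil L/\Delta^2\rceil$ independent uniform entries of $G$. Let $\widehat Z$ be the least-squares estimate over $\mathcal Z$. Define the normalized error
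$$E=(Z-\widehat Z)/\Delta.$$
Any entry of $E$ in $G$ can be estimated by pulling it repeatedly.

**Stage 2: Remove Heavy Pieces.** Call a piece $y$ *light* if $\sum_{x\in N(y)}E_{xy}^2\le\theta h$. Consider each scale $\mu=2^{j-1}\sqrt\theta\le1/\Delta$, for $j=0,1,\dots$. Select every entry independently with probability $\min\{1,6\Lambda\mu^2/(\theta h)\}$, and estimate it from $\lceil32\Lambda/(\mu\Delta)^2\rceil$ pulls. If an estimate of $|E_{xy}|$ is at least $3\mu/4$, add the whole piece $y$ to $G'$.

**Stage 3: Screen.** Associate with each entry a *stored estimate* of $E_{xy}$, based on $\lceil2\Lambda/\Delta^2\rceil$ pulls. These pulls are made only when the estimate is first needed. Let $W$ be the set of entries of the current $G\setminus G'$ whose stored estimate has absolute value at least $2$. Run $\Lambda^3$ *screening rounds*, specified in Section 4.2. Each round outputs a small set that covers part of $W$, and this set is added to $G'$.

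Stage 1 alone leaves up to about $kn|G|/(mL)$ large errors, which may be enough to spoil every row. Stage 3 reduces their number to about $k^2n/L$, however many entries the rows have.

**Theorem 4.1.** *Algorithm 1, combined with Lemma 3.1, has regret $\widetilde O(k\sqrt{KMT}+kM\sqrt T)$ for every $Z\in[-1,1]^{M\times K}$ of rank at most $k$.*

**Corollary 4.2.** *In the contextual setting, some algorithm has regret $\widetilde O(k\sqrt{(M+K)N})$ for every such $Z$ and every arrival distribution.*

The corollary is proved in the appendix. The theorem follows from the next lemma.

**Lemma 4.3.** *Conditionally on the past, a pass satisfies $\mathbb E|G'|\le|G|/4$. Except with probability $e^{-\Lambda/2}$, it takes $\widetilde O(L/\Delta^2)$ rounds and leaves at most $S/L$ entries of $G\setminus G'$ with $|Z_{xa}-\widehat Z_{xa}|>3\Delta$.*

**Proof of Theorem 4.1.** For the analysis, let all phases finish even if they extend beyond time $T$.

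A pass leaves at most $2|G'|/D$ rows with more than $D/2$ unresolved entries. In expectation this is at most $m/2$. So after $\Lambda$ repetitions, fewer than $S/L$ rows are abandoned, except with probability $M2^{-\Lambda}$. All failure events together contribute $O(1)$ to the regret, and we exclude them. Each phase then takes $\widetilde O(L/\Delta^2)$ rounds. It also *spoils* at most $\widetilde O(S/L)$ rows, meaning that they receive an estimate with error above $3\Delta$.

By induction, a row that is unspoiled through phase $\Delta$ retains a best arm, and all its remaining arms have gap at most $12\Delta$. Thus a previously unspoiled row enters phase $\Delta$ with gaps at most $24\Delta$. During that phase, these rows incur regret
$$24\Delta M\cdot\widetilde O(L/\Delta^2)=\widetilde O(\sqrt{SMT}).$$
The sets $\mathcal A_x$ only shrink. Hence the rows first spoiled in this phase incur total future regret
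$$24\Delta T\cdot\widetilde O(S/L)=\widetilde O(\sqrt{SMT}).$$
After the last phase, unspoiled rows have gaps at most $24\sqrt{S/(MT)}$. There are $O(\log 2T)$ phases, so the total regret is $\widetilde O(\sqrt{SMT})$. ∎

### 4.1 Proof of Lemma 4.3

Call an entry $(x,y)\in G$ a *target* if $|E_{xy}|\ge1$ and $y$ is light.

**Lemma 4.4.** *A screening round outputs a set $\mathcal C$ of at most $5\beta|G|$ entries. Except with probability $Me^{-\Lambda}$, it takes $\widetilde O(L/\Delta^2)$ rounds. Condition on the past and on all stored estimates. If $W$ consists of targets and $|W|>S/L$, then $\mathbb E|\mathcal C\cap W|\ge|W|/\Lambda^2$.*

**Proof of Lemma 4.3.** By Hoeffding's inequality and a union bound, outside an event of probability $e^{-2\Lambda/3}$, all Stage 2 estimates have error at most $\mu/4$ and all stored estimates have error at most $1$.

*Size of $G'$.* Lemma A.2 and $mL\ge S$ give
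$$\mathbb E\sum_G E_{xy}^2\le \frac{C|G|}{k\Lambda^{13}}.$$
When estimates are accurate, Stage 2 removes a piece only if it selects one of its entries at a scale $\mu\le2|E_{xy}|$. The expected number of entries removed in this way is at most
$$h\,\mathbb E\sum_G\ \sum_{\mu\le2|E_{xy}|}\frac{6\Lambda\mu^2}{\theta h}\le\frac{32\Lambda}\theta\,\mathbb E\sum_GE_{xy}^2\le\frac{C|G|}{\Lambda^4}.$$
Stage 3 adds at most $5\beta\Lambda^3|G|=5|G|/\Lambda$ entries. Hence $\mathbb E|G'|\le|G|/4$.

*Errors.* Suppose piece $y$ is not light. Its entries with $|E_{xy}|\ge\sqrt\theta/2$ have squared sum at least $3\theta h/4$. Each such entry has a scale with $\mu\le|E_{xy}|<2\mu$, at which it is selected with probability at least $\min\{1,3\Lambda E_{xy}^2/(2\theta h)\}$. Any one of these selections removes the piece. The probability that none occurs is at most $e^{-\Lambda}$.

We may therefore assume that $W$ consists of targets. It also contains every entry of $G\setminus G'$ with $|E_{xy}|>3$. By Lemma 4.4, each screening round multiplies the expectation of $|W|\mathbf 1\{|W|>S/L\}$ by at most $1-\Lambda^{-2}$. At the end, $|W|\le S/L$ except with probability $MKe^{-\Lambda}$.

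*Time.* A batch of requests takes as many rounds as the largest number of pulls requested from one row. By Chernoff's bound, this is $O(L/\Delta^2)$ in Stage 1. In Stage 2, a row has $O(\Lambda+D\Lambda\mu^2/(\theta h))$ selected entries at scale $\mu$. Since $D/h\le2K/m$ and $\mu^2\ge\theta/4$, that stage takes
$$\widetilde O\big(k(1+K/m)/\Delta^2\big)=\widetilde O(L/\Delta^2)$$
rounds. Each of these bounds fails with probability at most $e^{-\Lambda}$ per row and scale. Lemma 4.4 covers Stage 3, and a union bound completes the proof. ∎

### 4.2 The Screening Round and Proof of Lemma 4.4

We first locate targets with help from an imaginary advisor who knows $Z$. The advice carries so little information that the learner can then replace it by a few random targets.

Let $\rho\in[r,r\Lambda]$ be the power of two supplied by Lemma A.1, and put
$$f=\lceil r^2\Lambda^8m/h\rceil.$$

**The screening game.** Fix $G$, its pieces, $\widehat Z$ and $\Delta$. A *scenario* consists of a matrix $Z\in\mathcal Z$ and a sequence $(x_t,y_t)_{t\le f}$ of targets for $Z$. There are finitely many scenarios. The advisor knows $Z$ and sends an opening message to a decoder. Then, for $t=1,\dots,f$:

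1. Both see $y_t$. The decoder outputs a list $\mathcal L_t\subseteq N(y_t)$.
2. Both see an independent random *level* $b_t$. It equals $b$ with probability $1/b$ for $b=2,4,\dots,\rho$, and it equals $2\rho$ with probability $1/\rho$. Thus $\mathbb Eb_t\le\Lambda$.
3. Every entry of $y_t$ is pulled $b_t\lceil\Lambda^9/\Delta^2\rceil$ times. Only the decoder sees the resulting estimates $Y_{x,t}=E_{xy_t}+\eta_{x,t}$. Their variance is at most $1/(b_t\Lambda^9)$.
4. The advisor sends a message.

A *scheme* is an advisor and a decoder, possibly chosen by a shared random seed. The decoder must be defined on all inputs. We call the sequence of messages the *advice*.

**Lemma 4.5.** *There are a scheme and a distribution $\nu_0$ on advice such that the following hold in every scenario.*

*(a) Whether $x\in\mathcal L_t$ depends on the rewards only through those of row $x$.*

*(b) The law $\nu$ of the advice, given the seed and the levels, satisfies $\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le f\Lambda^3$.*

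*(c) $\frac1f\sum_{t=1}^f\Pr[x_t\in\mathcal L_t\text{ and }|\mathcal L_t|\le\beta h]\ge c/\Lambda$.*

The scheme depends only on quantities known to the learner. A screening round uses it as follows.

1. Draw $\lceil mL\rceil$ independent uniform entries of $G$, and look up their stored estimates. Put $f'=f\Lambda^5$. If fewer than $f+f'$ draws lie in $W$, output $\emptyset$. Otherwise call the first $f$ such draws $(x_t,y_t)$, and call the next $f'$ of them $e_1,\dots,e_{f'}$.
2. Draw the seed, the levels and a uniform $t\in[f]$. If $\sum_i b_i>f\Lambda^3$, output $\emptyset$.
3. Let $O$ be the $\lfloor\beta m\rfloor$ rows with the largest *loads* $\sum_i b_i\mathbf 1\{x\in N(y_i)\}$. Make the pulls prescribed by the game in all other rows.
4. For each possible advice $\chi$ and each piece $y$, let $\mathcal L(y,\chi)$ be the list that the decoder would output at step $t$ if shown $y$. By (a), the learner can determine $\mathcal L(y,\chi)\setminus O$. Let $\mathcal C(\chi)$ contain all entries in the rows of $O$. Also include $(\mathcal L(y,\chi)\setminus O)\times\{y\}$ for every $y$ for which this set has at most $\beta h$ entries.
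5. Let $\nu_j$ have density proportional to $2^{\#\{i<j:\,e_i\in\mathcal C(\chi)\}}$ with respect to $\nu_0$. Draw $j\in[f']$ uniformly, draw $\chi\sim\nu_j$, and output $\mathcal C(\chi)$.

**Proof of Lemma 4.4.** By (1), the output has at most $3\beta|G|+\beta mD\le5\beta|G|$ entries. Chernoff's bound gives the time for step 1. Rows outside $O$ have load at most $hf\Lambda^3/(\beta m)=\widetilde O(k^2)$. Since $L\ge S/M\ge k^2$, step 3 takes $\widetilde O(L/\Delta^2)$ rounds.

Suppose $|W|>S/L$. The expected number of draws in $W$ is at least $mS/|G|\ge k^2\Lambda^{14}m/h$, whereas $f+f'\le16k^2\Lambda^{13}m/h$. So step 1 succeeds with probability at least $1/2$. Conditionally on success, the retained draws are independent samples from the uniform distribution $\pi$ on $W$.

Imagine that the advisor is present and that the rows of $O$ are also pulled. Let $\mathcal C^0(\chi)$ be the union of the sets $\mathcal L(y,\chi)\times\{y\}$ of size at most $\beta h$. Then $\mathcal C^0(\chi)\subseteq\mathcal C(\chi)$. For the true advice, $\mathcal C^0(\chi)$ depends only on what precedes step $t$, so it is independent of $(x_t,y_t)$. Part (c) therefore gives
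$$\mathbb E\,\pi(\mathcal C^0(\chi))\ge c/\Lambda.$$
Step 2 aborts with probability at most $\Lambda^{-2}$.

For step 5, telescoping and the variational formula for relative entropy give
$$\begin{aligned}
\sum_j\nu_j\{\chi:e_j\in\mathcal C(\chi)\}
&\ge\sum_j\log\big(1+\nu_j\{\chi:e_j\in\mathcal C(\chi)\}\big)\\
&=\log\int2^{\#\{j:\,e_j\in\mathcal C(\chi)\}}\,d\nu_0\\
&\ge\log2\int\#\{j:e_j\in\mathcal C(\chi)\}\,d\nu-\mathrm{KL}(\nu\|\nu_0).
\end{aligned}$$
Each $e_j$ is independent of $\nu_j$, $\nu$ and the map $\mathcal C(\cdot)$. Taking expectations and using (b), we find that the output satisfies
$$\mathbb E\,\pi(\mathcal C)\ge\tfrac12\Big[(c\Lambda^{-1}-\Lambda^{-2})\log2-\Lambda^{-2}\Big]\ge\Lambda^{-2}.\qquad∎$$

### 4.3 Proof of Lemma 4.5

Concatenating the factorizations of $Z$ and $\widehat Z$, write
$$E_{xy_t}=u_x^\top v_t,\qquad v_t\in[-1,1]^r\cap2^{-p}\mathbb Z^r,\qquad |u_x|^2\le r/\Delta^2\le rT.$$
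Sending $v_t$ would cost about $r$ bits per step, which is too much by a factor $r$. The advisor instead sends two very noisy copies. The decoder uses a real copy to decide how to update an estimate of $u_x$, and a complex copy to carry out the update. We will show that the estimates become small on most rows, while complex noise prevents them from being consistently small on a target.

**Reduction to a prior.** For every prior with full support on the scenarios, we construct a scheme that satisfies (a) and (b) in every scenario and satisfies (c) on average. The distribution $\nu_0$ will not depend on the prior. The success probabilities of mixtures of these schemes form a bounded convex subset of a finite-dimensional space. The minimax theorem then gives a finite mixture satisfying (c) in every scenario, after halving $c$.

Fix such a prior. Probabilities below include the draw of the scenario. Conditional expectations are computed by Bayes' formula, and the decoder outputs $\emptyset$ on histories of likelihood zero.

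**The advisor.** Put $\epsilon=10^{-3}$, $\gamma=\epsilon\theta/(2r)$ and $\Gamma^2=mrT$. The opening message gives, for each row $x$, the vector $u_x/\Gamma$ plus standard complex Gaussian noise. Each later message contains a bit $I_t$, a real vector and a complex vector.

Let $\mathcal G_t$ be generated by $y_1,\dots,y_t$ and by the levels, bits and *real* vectors of the steps before $t$. Let $\mathcal G_t^+$ also include the level, bit and real vector of step $t$. These $\sigma$-fields contain neither rewards nor complex messages.

Apply Lemma A.1 to the law of $v_t$ given $\mathcal G_t$, and let $I_t$ indicate that $v_t$ lies in the resulting set. With $Q_t=\mathbb E[I_tv_tv_t^\top\mid\mathcal G_t]$, we have
$$\Pr[I_t=1\mid\mathcal G_t]\ge\tfrac12,\qquad I_tv_tv_t^\top\preceq\rho Q_t.\tag{2}$$
Put $\Xi_t=\frac{\epsilon\rho}{\Lambda b_t}Q_t$. The two vectors sent are $I_t\Xi_t^{-1/2}v_t$ plus independent standard real and standard complex Gaussian noise, respectively. The inverse is taken on the range of $Q_t$. Multiplying by $\Xi_t^{1/2}$, the decoder obtains
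$$\tilde v_t=I_tv_t+\zeta_t\in\mathbb R^r,\qquad \tilde v_t'=I_tv_t+\zeta_t'\in\mathbb C^r,$$
where both noises have covariance $\Xi_t$.

Let $\nu_0$ be the law of independent fair bits and unshifted Gaussian vectors. By (2), each shift at step $t$ has squared norm at most $\Lambda b_t/\epsilon$. The chain rule bounds the expected relative entropy by
$$1+f\big(\log2+\tfrac32\Lambda^2/\epsilon\big)\le f\Lambda^3.$$
This proves (b).

**The decoder.** For each row it maintains $\hat u_{x,t}\in\mathbb C^r$. The initial value $\hat u_{x,1}$ is $\Gamma$ times that row's opening message. Define
$$A_{x,t}=\gamma\,\mathrm{Id}+\operatorname{Re}\mathbb E[\hat u_{x,t}\hat u_{x,t}^*\mid\mathcal G_t],\qquad s_{x,t}=\operatorname{tr}(A_{x,t}Q_t).$$
Define $A_{x,t}^+$ in the same way, with $\mathcal G_t^+$ in place of $\mathcal G_t$. The list is
$$\mathcal L_t=\big\{x\in N(y_t):\ s_{x,t}>1\ \text{ or }\ \rho\,\hat u_{x,t}^*Q_t\hat u_{x,t}\ge\tfrac14\big\}.$$

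We drop the indices $x,t$ when they are fixed. Row $x\in N(y_t)$ is *updated* if $I=1$, $\tilde v\ne0$, $A^+\preceq4A$, and
$$\gamma|\tilde v|^2+\mathbb E\Big[\big|Y+\hat u^\top(\tilde v-\tilde v')\big|^2\ \Big|\ \mathcal G^+\Big]\le\tfrac18\,\tilde v^\top A\tilde v.\tag{3}$$
The update is
$$\hat u_{x,t+1}=\hat u+\kappa\,(Y-\hat u^\top\tilde v'),\qquad\kappa=\frac{A\tilde v}{\tilde v^\top A\tilde v}.\tag{4}$$
All other estimates stay unchanged. Both the decision to update and the gain $\kappa$ are $\mathcal G^+$-measurable. In particular, (a) holds.

**Step 1: A row makes progress only $r\Lambda$ times in expectation.** Say that a row *makes progress* at step $t$ if it is updated or if $A^+\not\preceq4A$. Let $A'=\mathbb E[A_{x,t+1}\mid\mathcal G^+]$. We claim that
$$\log\det A'-\log\det A\le\operatorname{tr}(A^{-1}A^+)-r-\mathbf 1\{\text{progress}\}.\tag{5}$$

Without an update, $A'=A^+$. Apply $\log\lambda\le\lambda-1-\mathbf 1\{\lambda>4\}$ to the eigenvalues of $A^{-1}A^+$ to obtain (5).

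With an update, choose an $A$-orthonormal real basis $z_1,\dots,z_r$ with $z_1$ parallel to $\tilde v$. For $i\ge2$ we have $\kappa^\top z_i=0$, so $z_i^\top A'z_i=z_i^\top A^+z_i$. Also
$$\hat u_{x,t+1}^\top\tilde v=Y+\hat u^\top(\tilde v-\tilde v'),$$
so (3) says that $z_1^\top A'z_1\le1/8$. By Hadamard's inequality, the left side of (5) is at most
$$-\log8+\sum_{i\ge2}(z_i^\top A^+z_i-1)\le\operatorname{tr}(A^{-1}A^+)-r+1-\log8.$$
This proves (5). It also shows that $A'\preceq4rA$ after an update, so all second moments are finite.

Since $\mathbb E[A^+\mid\mathcal G]=A$, the term $\operatorname{tr}(A^{-1}A^+)-r$ has mean zero. Concavity gives $\mathbb E\log\det A_{x,t+1}\le\mathbb E\log\det A'$. Finally, $A_{x,t}\succeq\gamma\,\mathrm{Id}$ and $A_{x,1}\preceq(\gamma+2\Gamma^2)\mathrm{Id}$. Summing (5) yields
$$\sum_t\Pr[x\text{ makes progress at }t]\le r\log(1+2\Gamma^2/\gamma)\le r\Lambda.\tag{6}$$

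**Step 2: The lists are short.** For $x\in N(y_t)$, put $q=\mathbb E[E_{xy_t}^2\mid\mathcal G_t]$. Call $(x,t)$ *uncertain* if $s>\theta+16\Lambda q/\epsilon$. We show that an uncertain pair makes progress with probability at least $1/(8\rho)$, conditionally on $\mathcal G$.

Let $X=I\,v^\top Av$, $\tau_b=\rho s/b$ and $\tau=\tau_{b_t}$. Then $\mathbb E[X\mid\mathcal G]=s$, and $X\le\rho s$ by (2). Hence
$$X\le\frac s2+\sum_{b=2,4,\dots,2\rho}2\tau_b\mathbf 1\{X>\tau_b\}.$$
The level is independent of $X$ and equals each $b$ with probability at least $1/b$. Taking expectations gives
$$\Pr[X>\tau\mid\mathcal G]\ge\frac1{4\rho}.\tag{7}$$

Next, except with conditional probability $1/(8\rho)$, the following three bounds hold:
$$\begin{gathered}
\mathbb E[E_{xy_t}^2\mid\mathcal G^+]\le\epsilon\tau,\qquad \zeta^\top A\zeta\le2\epsilon\tau,\\
\mathbb E\big[|\hat u^\top\zeta|^2\mid\mathcal G^+\big]\le\Lambda\operatorname{tr}(A^+\Xi)+\epsilon\tau.
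\end{gathered}\tag{8}$$
By Markov's inequality given $b_t$, the first fails with probability at most $q\,\mathbb Eb_t/(\epsilon\rho s)\le1/(16\rho)$. For the other two, note that $\Lambda\operatorname{tr}(A\Xi)=\epsilon\tau$ and that $\zeta$ is independent of $\hat u$ given $(\mathcal G,b_t)$. By Lemma A.3(b), the variables
$$\big(\zeta^\top A\zeta-\Lambda\operatorname{tr}(A\Xi)\big)_+\quad\text{and}\quad\big(|\hat u^\top\zeta|^2-\Lambda\hat u^*\Xi\hat u\big)_+$$
both have mean at most $3e^{-\Lambda/4}\epsilon\tau$ given $(\mathcal G,b_t)$. Apply Markov's inequality to the first variable and to the $\mathcal G^+$-conditional mean of the second. The last two bounds in (8) then fail with total probability at most $6e^{-\Lambda/4}\le1/(16\rho)$.

Suppose that $X>\tau$ and (8) holds. If $A^+\not\preceq4A$, there is progress. Otherwise $I=1$ and
$$\tilde v^\top A\tilde v\ge(1-\sqrt{2\epsilon})^2\tau\ge\tau/2.$$
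Since $\tau\ge\theta/2$, we also have $\gamma|\tilde v|^2\le2\gamma r+2\zeta^\top A\zeta\le6\epsilon\tau$. Now write
$$Y+\hat u^\top(\tilde v-\tilde v')=E_{xy_t}+\eta+\hat u^\top\zeta-\hat u^\top\zeta'.$$
Given $\mathcal G^+$, these four terms have second moments at most $\epsilon\tau$, $\epsilon\tau$, $5\epsilon\tau$ and $\epsilon\tau$. For the second we used $1/(b_t\Lambda^9)\le\epsilon\rho\theta/b_t$. For the fourth we used $\operatorname{tr}(A^+\Xi)\le4\epsilon\tau/\Lambda$. The left side of (3) is therefore at most $38\epsilon\tau<\tau/16$, and the row is updated. Together with (7), this proves the claimed probability of progress.

By (6), the expected number of uncertain pairs is at most $8\rho mr\Lambda$. Every pair satisfies $\Pr[x\in\mathcal L_t\mid\mathcal G_t]\le\min\{1,4\rho s\}$. Since each $y_t$ is light and has at most $h$ rows,
$$\frac1f\sum_t\mathbb E|\mathcal L_t|\le\frac{8\rho mr\Lambda}f+4\rho\Big(1+\frac{16\Lambda}\epsilon\Big)\theta h\le\frac{Ch}{\Lambda^6}.$$
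Consequently,
$$\frac1f\sum_t\Pr[|\mathcal L_t|>\beta h]\le C\Lambda^{-2}.\tag{9}$$

**Step 3: The target is listed.** Fix $t$ and put $F=\hat u_{x_t,t}^\top v_t$. Let $\mathbf g$ collect all the complex Gaussian noise. It is independent of the scenario, the levels, the real Gaussian noise and the rewards. Fixing these other variables fixes every gain in (4). Then $F=F(\mathbf g)$ is a polynomial in $\mathbf g$ that involves no complex conjugates.

At $\mathbf g=0$ we have $\hat u_{x,1}=u_x$, and an update at step $i$ becomes
$$\hat u-u_x\ \longmapsto\ (\mathrm{Id}-\kappa v_i^\top)(\hat u-u_x)+\kappa\,\eta_{x,i}.$$
Thus $F(0)$ equals $E_{x_ty_t}$ plus a real linear combination of centered rewards. Neither its coefficients nor $I_t$ depend on the rewards. By Lemma A.3(a) and (2),
$$\Pr[I_t=1,\ |F(0)|\ge1]\ge1/24.$$
If $\Pr[s_{x_t,t}>1]\ge1/48$, the target is listed with probability at least $1/48$. Otherwise the event
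$$\mathcal E=\{I_t=1,\ |F(0)|\ge1,\ s_{x_t,t}\le1\}$$
has probability at least $1/48$, and it is independent of $\mathbf g$.

The law of $\mathbf g$ is invariant under multiplication by $e^{\mathrm i\varphi}$. Jensen's formula for the polynomial $z\mapsto F(z\mathbf g)$ therefore gives
$$\mathbb E_{\mathbf g}\log_+(2|F|)\ge\log(2|F(0)|)\ge\log2\qquad\text{on }\mathcal E.$$
On the other hand, (2) implies
$$\mathbb E[|F|^2\mathbf 1_{\mathcal E}]\le\rho\sum_x\mathbb E\big[\hat u_{x,t}^*Q_t\hat u_{x,t}\mathbf 1\{s_{x,t}\le1\}\big]\le\rho m.$$
Use $\log_+w\le\Lambda\mathbf 1\{w\ge1\}+w^2e^{-2\Lambda}$ with $w=2|F|$. We obtain
$$\Pr[\mathcal E,\ |F|\ge\tfrac12]\ge\frac{(\log2)/48-4\rho me^{-2\Lambda}}\Lambda\ge\frac1{100\Lambda}.$$
On this event, $\rho\,\hat u_{x_t,t}^*Q_t\hat u_{x_t,t}\ge|F|^2\ge1/4$, so $x_t\in\mathcal L_t$. Subtracting (9) proves (c). ∎

## 5 Main Results for Multi-Task Bandits: The Lower Bound

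The hard instance gives about $k^2$ tasks their own hidden best arms, while using only $k$ latent directions. Many tasks must then share a direction. We arrange that a task can see the hidden arm of another task only by paying a constant penalty. Each arm must consequently be tested by about $k^2$ tasks.

**Theorem 5.1.** *Suppose $T\ge(k^2(1+K/M))^3$ and the noise is standard Gaussian. For every algorithm, some $Z\in[-1,1]^{M\times K}$ of rank at most $k$ forces regret at least*
$$\frac{c\,\min\{k,\sqrt M\}}{e^{C\sqrt{\log k}}\log(MK)}\sqrt{KMT}.\tag{10}$$
*If also $\min\{M,K\}\ge k^{C\log\log(k+2)}$, some such $Z$ forces regret at least*
$$\frac{c\,k}{\log(MK)}\sqrt{KMT}.\tag{11}$$
*Both bounds also hold in the lifelong setting, and in the contextual setting with $MT$ uniform arrivals.*

A matching in a graph is *induced* if no other edge joins two of its vertices. The theorem follows from the next lemma, in which $C_1$ is a large absolute constant.

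**Lemma 5.2.** *Let $H$ be a bipartite graph with sides $X,Y$ and $e\ge128|X|$ edges, partitioned into $t$ induced matchings. Suppose $e\le M$, $|Y|\le K$ and $C_1t\log(MK)\le k$. For $T$ as in Theorem 5.1, the minimax regret in each of the three settings is at least*
$$\frac{c\,e}{\sqrt{|X||Y|}}\sqrt{KMT}.$$

**Proof of Theorem 5.1.** Put $t_0=\lfloor k/(C_1\log(MK))\rfloor$. For (10), apply Lemma 5.2 to the graph of Lemma A.5(a) with $t=\min\{t_0,\lfloor\sqrt M\rfloor\}$. For (11), use the graph of Lemma A.5(b) with $t=t_0$. The hypotheses hold whenever $t$ exceeds an absolute constant.

For smaller $t$, the claimed bound is at most a small multiple of $\sqrt{KMT}$. It then follows by making all tasks identical and applying the classical $K$-armed lower bound to the $MT$ pulls (Lattimore and Szepesvári, 2020, Theorem 15.2). ∎

### 5.1 Proof of Lemma 5.2

Replace $H$ by $\lfloor\min\{M/e,K/|Y|\}\rfloor$ disjoint copies, merging corresponding matchings. This preserves the hypotheses and the ratio $e/\sqrt{|X||Y|}$, and it ensures that $e\ge M/2$ or $|Y|\ge K/2$. Call the index of an edge's matching its *color*. All degrees are at most $t$.

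**Tasks and arms.** Assign each arm $a$ to a vertex $y(a)\in Y$, so that every vertex receives at least $b=\lfloor K/|Y|\rfloor$ arms. Call $b$ of the arms at each vertex *eligible*.

At each $x\in X$ of degree $d_x\ge e/(2|X|)$, create $\lceil d_x/2\rceil$ *types*. The number $J$ of types lies in $[e/4,e]$. Write $x(j)$ for the vertex of type $j$. Each type consists of $\lfloor M/J\rfloor$ identical tasks, and leftover tasks have zero mean rewards.

Let $n_j$ be the number of pulls of type $j$, and put $n_0=T\lfloor M/J\rfloor$. In all three settings,
$$\mathbb En_j=n_0,\qquad\Pr[n_j\ge n_0/2]\ge3/4.$$
For uniform arrivals this follows from Chebyshev's inequality. Define
$$D=\frac{eb}{4|X|}\ge32,\qquad\delta=\frac18\sqrt{D/n_0}.$$
Since $e\le t\min\{|X|,|Y|\}$, we have $D\le\frac12\max\{t^2K/M,t\}$. Therefore
$$(D+t^2)^3\le T\le n_0,\qquad \delta\le1/8.\tag{12}$$

Arm $a$ is *allowed* for type $j$ if $x(j)y(a)$ is an edge, and it is *forbidden* otherwise. Each arm is allowed for at most $t^2$ types.

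**The random instance.** At each vertex $x$, assign distinct incident edges to its types uniformly at random. Let $i(j)$ be the color of the edge assigned to $j$. Choose $a_j$ uniformly from the eligible arms at the other endpoint of that edge. Independently, make each type *active* with probability $1/2$.

Let $v_a(i)$ indicate that some active type $j$ has $a_j=a$ and $i(j)=i$. With the penalty matrix $P$ of Lemma A.4, set
$$Z_{ja}=-P_{x(j),y(a)}+\delta\,\mathbf 1\{j\text{ active}\}\,v_a(i(j)).$$
The entries lie in $[-1,1]$, and the rank is at most $\operatorname{rank}P+t\le k$. Every forbidden arm has mean at most $-1/8$. For allowed arms, we claim that
$$Z_{ja}=\delta\,\mathbf 1\{j\text{ active},\ a=a_j\}.\tag{13}$$
To see this, suppose $a=a_{j'}$ and $i(j')=i(j)$. Both $x(j)$ and $y(a)$ are covered by matching $i(j)$. Since the matching is induced, it contains the edge $x(j)y(a)$. This must then be the edge assigned to both $j$ and $j'$, so $j=j'$.

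**Information.** Let $R$ be the regret averaged over the instance. We show that $R\ge\delta Jn_0/16$, and we may assume $R\le\delta Jn_0/8$. Let $F_j$ count the forbidden pulls by type $j$, let $F^a$ count the forbidden pulls of arm $a$, and let $F$ count all forbidden pulls. Each forbidden pull costs at least $1/8$, so $\mathbb EF\le\delta Jn_0$.

Fix $j$, and condition on the choices and activity of all other types. Then $a_j$ is uniform on a set of at least $D$ allowed arms. Let $\mathbb P_0$ be the law of the interaction when $j$ is inactive. It does not depend on $a_j$. Let $\mathbb P_a$ be the law when $j$ is active and $a_j=a$.

The two reward matrices differ by at most $\delta$ entrywise, and only in the rows of type $j$ and in column $a$. By (13), the only allowed entry that changes is $(j,a)$. Writing $N_{ja}$ for its number of pulls, we get
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\tfrac12\delta^2\,\mathbb E_0[N_{ja}+F_j+F^a].$$
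Average over $a$, over the other types' choices, and over $j$. Conditioning on $j$ being inactive at most doubles a nonnegative expectation. Hence the average relative entropy is at most
$$\frac{\delta^2}2\Big[\frac{n_0}D+2\Big(1+\frac{t^2}D\Big)\frac{\mathbb EF}J\Big]\le\frac1{128}+\frac{\sqrt D\,(D+t^2)}{512\sqrt{n_0}}<\frac1{100},$$
where the last step uses (12). By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/8$.

**Regret.** Under $\mathbb P_0$, the average probability that $N_{ja}>n_0/4$ is at most $4/D\le1/8$. So under $\mathbb P_a$, the event $\{n_j\ge n_0/2,\ N_{ja}\le n_0/4\}$ has average probability at least $1/2$. On this event, type $j$ incurs regret at least $\delta n_0/4$. Types are active with probability $1/2$, which gives
$$R\ge\frac{\delta Jn_0}{16}=\frac1{128}\sqrt{(DJ)(Jn_0)}.$$
Finally, $Jn_0\ge MT/2$ and $DJ\ge e^2K/(32|X||Y|)$. ∎

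## 6 Conclusion

For sufficiently large problems with at least as many arms as tasks, the minimax regret under a shared $k$-dimensional representation is $\widetilde\Theta(k\sqrt{KMT})$. Three questions are not settled here.

First, when $M\gg K$, our term $kM\sqrt T$ exceeds the classical lower bound $M\sqrt{kT}$ for independent $k$-armed tasks by a factor $\sqrt k$. Second, our algorithm uses exhaustive least squares and a minimax mixture, and we do not know whether its rate is attainable in polynomial time. Third, our lower bound covers the lifelong setting, but our algorithm does not.

## A Technical Lemmas and Omitted Proofs

We use the outlier removal theorem of Dunagan and Vempala (2004). For every distribution on vectors $v\in\mathbb Z^r$ with $\ell$-bit coordinates, and every $\alpha\in(0,1)$, there is a set $\mathcal V$ of probability at least $1-\alpha$ such that, for all $w\in\mathbb R^r$,
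$$\max_{v\in\mathcal V}(w^\top v)^2\le\frac{Cr}\alpha\Big(\ell+\log\frac r\alpha\Big)\,\mathbb E[(w^\top v)^2\mid v\in\mathcal V].$$
Taking $\alpha=1/2$ and rescaling gives the following.

**Lemma A.1.** *There is a power of two $\rho\in[r,r\Lambda]$ with the following property. Every distribution on $[-1,1]^r\cap2^{-p}\mathbb Z^r$ admits a set $\mathcal V$ of probability at least $1/2$ such that $zz^\top\preceq\rho\,\mathbb E[vv^\top\mathbf 1\{v\in\mathcal V\}]$ for all $z\in\mathcal V$.*

To make the choice measurable, we take the first such set in a fixed ordering.

**Lemma A.2.** *Least squares over $\mathcal Z$, with $q$ independent uniform pulls from $G$, satisfies*
$$\mathbb E\,\frac1{|G|}\sum_G(Z-\widehat Z)^2\le \frac{C\log(2|\mathcal Z|)}q.$$

*Proof.* Fix $Z'\in\mathcal Z$ with mean squared error $\sigma^2$ on $G$. Its excess loss on one sample has mean $\sigma^2$, absolute value at most $3$, and second moment at most $9\sigma^2$. By Bernstein's inequality, $Z'$ fits the data at least as well as $Z$ with probability at most $e^{-cq\sigma^2}$. Take a union bound and integrate. ∎

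**Lemma A.3.** *(a) Let $\xi$ be a real linear combination of centered independent $\pm1$ variables whose means lie in $[-\frac12,\frac12]$. Then $\Pr[\xi\ge0]\ge1/12$.*

*(b) If $\zeta\sim\mathcal N(0,\Xi)$ and $P\succeq0$, then $\mathbb E(\zeta^\top P\zeta-\Lambda\operatorname{tr}(P\Xi))_+\le3e^{-\Lambda/4}\operatorname{tr}(P\Xi)$.*

*Proof.* (a) Each centered variable has absolute value at most $3/2$ and variance at least $3/4$. Its kurtosis is thus at most $3$, and so is that of any nonzero $\xi$. Normalize $\mathbb E\xi^2=1$. Hölder's inequality gives $\mathbb E|\xi|\ge1/\sqrt3$, while $\mathbb E|\xi|=2\mathbb E\xi_+\le2\sqrt{\Pr[\xi>0]}$.

(b) Diagonalization and convexity reduce the claim to one standard Gaussian $g$. In that case,
$$\mathbb E(g^2-\Lambda)_+\le\tfrac4e\,\mathbb Ee^{(g^2-\Lambda)/4}\le3e^{-\Lambda/4}.\qquad∎$$

The next proof uses the least-norm certificate from sparse recovery (Fuchs, 2004).

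**Lemma A.4.** *For a bipartite graph on $X,Y$ with degrees at most $t$, there is a matrix $P$ of rank at most $Ct\log(2|X||Y|)$ that vanishes on edges and lies in $[\frac14,\frac34]$ on non-edges.*

*Proof.* Draw independent $g_y\sim\mathcal N(0,\mathrm{Id}_s)$, with $s=\lceil C't\log(2|X||Y|)\rceil$. Let $p_x$ be the least-norm solution of $\langle p_x,g_y\rangle=1$ for all neighbors $y$ of $x$. The matrix of these $g_y$ has least singular value at least $\sqrt s/2$, except with probability $e^{-s/32}$. In that case $|p_x|^2\le4t/s$.

For a non-neighbor $y$, the vector $g_y$ is independent of $p_x$. So $|\langle p_x,g_y\rangle|\le1/2$, except with probability $2e^{-s/(32t)}$. For large $C'$, all these events hold together with positive probability. Take $P_{xy}=(1-\langle p_x,g_y\rangle)/2$. ∎

**Lemma A.5.** *For all large $t$, there are bipartite graphs whose $e$ edges split into $t$ induced matchings, with either of the following sets of parameters.*

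*(a) $|X|=2t$, $|Y|=3t$ and $t^2\exp(-C\sqrt{\log t})\le e\le t^2$.*

*(b) $|X|=|Y|\le t^{C\log\log t}$ and $e=t|X|/4$.*

*Proof.* (a) By Behrend (1946), some $A\subseteq[t]$ of size at least $t\exp(-C\sqrt{\log t})$ has no nontrivial three-term arithmetic progression. For $i\in[t]$, let matching $i$ consist of the pairs $(i+a,i+2a)$ with $a\in A$. These matchings are edge-disjoint. Suppose $(i+a,i+2a')$ equals an edge $(i'+a'',i'+2a'')$. Then $a+a''=2a'$, so $a=a'$. Hence each matching is induced.

(b) By random choice, for some multiple $\ell=O(\log t)$ of four, there are $w_1,\dots,w_t\in\{\pm1\}^\ell$ with $|\langle w_i,w_j\rangle|\le\ell/4$ for $i\ne j$. Let $X$ and $Y$ be copies of $\mathbb Z_{2\ell}^\ell$. Matching $i$ consists of the pairs $(z,z+w_i)$ with $\langle z,w_i\rangle\in[0,\ell/2)$ modulo $2\ell$. It has $|X|/4$ edges. Its right endpoints have inner product with $w_i$ in $[\ell,3\ell/2)$. Any other edge from one of its left endpoints ends at a vertex whose inner product with $w_i$ lies in $[-\ell/4,3\ell/4)$. These two ranges are disjoint modulo $2\ell$. ∎

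**Proof of Lemma 3.1.** Let $b=C\sqrt{\log(2MT)}\ge4$. Clip each reward to $[-b/2,b/2]$, and replace it by a random sign whose mean is the clipped value divided by $b$. By the sub-Gaussian tail bound, the sign has mean within $(MT)^{-2}$ of $Z_{xa}/b$.

Choose a basis of maximal volume among the rows of $Z/b$. By Cramer's rule, $Z/b=UV^\top$ with all entries of $U$ and $V$ in $[-1,1]$. Rounding both factors gives $Z_0\in\mathcal Z$ within $(MT)^{-2}/4$ of $Z/b$ entrywise. The transformed interaction can be coupled with the $\pm1$ interaction for $Z_0$, except with probability $1/(MT)$. The original regret is therefore at most $b(R+2)$. ∎

**Proof of Corollary 4.2.** We may assume $N\ge M$. Put $\ell=\lceil C\log(2N)\rceil$, and spend $N_0=\lceil\sqrt{MN}\rceil$ rounds counting arrivals. By Chernoff's bound, two statements hold except with probability $1/N$. Every task seen fewer than $\ell$ times has arrival probability at most $2\ell/N_0$. Every other task has arrival probability within a factor two of its empirical frequency. The counting rounds and the rarely seen tasks cost $\widetilde O(\sqrt{MN})$.

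Divide the other tasks into $O(\ell)$ groups, according to the dyadic interval $[q,2q)$ containing their empirical frequency. Such a group has $M_q\le1/q$ tasks. For this group, divide the remaining time into blocks of length $\lceil\ell/q\rceil=O(N_0)$. There are $T_q\le Nq$ complete blocks. Except with probability $1/N$ overall, every task arrives between $1$ and $O(\ell)$ times in every complete block of its group.

Run the algorithm of Theorem 4.1 on each group, with one block simulating one round. A task plays its prescribed arm at every arrival in the block and reports its first reward. The group's regret is at most
$$O(N_0)+O(\ell)\cdot\widetilde O\Big(k\sqrt{(M_q+K)M_qT_q}\Big)=\widetilde O\big(k\sqrt{(M+K)N}\big).$$
Summing over the groups completes the proof. ∎
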